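# The Super-Robustness of $L^p$ Estimation under Wrong Correspondences, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** An estimator is super robust if it survives a majority of outliers. Gao [1] showed that $L^p$ estimation with $p<1$ can have this property when the number $n$ of good observations is proportional to the number $M$ of outliers.

This paper finds the exact order of $n$ when the outliers are wrong correspondences between two copies of a shape. For a Euclidean transform, order $\sqrt M$ is enough on every shape, and it is necessary on a shape with a symmetry. Without symmetry, the order is governed by the dimension of the shape. A surface needs $M^{p/2}$. A closed plane contour with $p<1/2$ needs only a **bounded** number of good observations, however large $M$ is.

Two limits are also proved. On contours and surfaces, a scaling transform needs $n$ proportional to $M$. Among subquadratic losses, those that tolerate any percentage of wrong correspondences on every shape are exactly the losses of negative type. This includes $L^p$ and excludes the Huber loss and truncated least squares.

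## 1. Parameter Estimation Problem

We observe inputs $I_1,\dots,I_N$ and outputs $O_1,\dots,O_N$ in $\mathbb R^d$, where $d\ge2$. The $L^p$ estimator of the ideal transform $T_b$ minimizes

$$D_T=\sum_{i=1}^N|O_i-T(I_i)|^p. \tag{1}$$

Except in Section 4, the minimum is over the Euclidean transforms $Tx=Rx+a$, with $R$ a rotation. We use the following terms.

**Shape** A probability measure $\mu$ whose support $S$ is compact and is not contained in a hyperplane.

**Symmetry** A Euclidean transform $T\neq\mathrm{id}$ with $T\mu=\mu$.

**Experiment** Let $X_1,X_2,\dots$ be independent with law $\mu$. Let $\pi$ be any fixed injection of $\{1,\dots,N\}$ into the positive integers. The observations are
$$I_i=X_i,\qquad O_i=T_b(X_{\pi(i)}).$$
This covers both a shuffle of one point set and outliers sampled afresh from the shape.

**Good and wrong observations** Observation $i$ is good if $\pi(i)=i$, and wrong otherwise. We label the good ones $1,\dots,n$ and put $M=N-n\ge3$.

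**Few swaps** At most half of the wrong observations satisfy $\pi(\pi(i))=i$. Only lower bounds will assume this.

**Exact estimation** $T_b$ is the unique minimizer of (1). Exact estimation with $M>n$ is called strict super robustness in [1].

Gao's sufficient conditions restrict the lengths of the errors and leave their directions free. They are linear in $M$; an example is $n>pM+2$ for equally spaced lengths. Table 1 shows what is necessary and sufficient for wrong correspondences.

| Transform | Shape | $p$ | Order of $\min(n)$ |
|---|---|---|---|
| Euclidean | any shape with a symmetry | $p\le1$ | $M^{1/2}$ |
| Euclidean | surface or solid, no symmetry | $p<1$ | $M^{p/2}$ |
| Euclidean | plane contour, no symmetry | $1/2<p<1$ | $M^{1-1/(2p)}$ |
| Euclidean | plane contour, no symmetry | $p=1/2$ | $\log M$ |
| Euclidean | plane contour, no symmetry | $p<1/2$ | $1$ |
| Scaling | contour, surface or solid | $p<1$ | $M$ |

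**Table 1.** The relation of $n$ and $M$

The closest earlier result is by Orozco Bohorquez, Khoo and Ying [2]. They take $p=1$, rotations, and the uniform measure on a sphere. They show that a gradient flow finds $T_b$ when $n$ is of order $\sqrt{N\log N}$, and they leave other distributions open. We treat every shape, for the global minimizer. The recovery theorems of [3] allow arbitrary point sets, but the good observations must dominate the others. Related results for subspaces with spherically symmetric outliers are in [4].

Our starting point is Schoenberg's embedding [5] and the energy distance [6]. The fact that a positive definite kernel favors the true alignment underlies correspondence-free registration [7–9]. To our knowledge, the thresholds in Table 1 and the necessity of negative type in Section 5 are new.

We may take $T_b=\mathrm{id}$. In Sections 2–4 we rescale $S$ into the unit ball. For an affine map $Tx=Rx+a$, let $\delta(T)$ be the operator norm of the $d\times(d+1)$ matrix $(R-\mathrm{id},\,a)$. Put
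$$f_T(x,y)=|Tx-y|^p-|x-y|^p,\qquad \mathcal E(T)=\iint f_T\,d\mu\,d\mu .$$
For $p\le1$ and $x\in S$ we have $|f_T(x,y)|\le|Tx-x|^p\le2\delta(T)^p$. Separating the good and wrong observations gives

$$D_T-D_{T_b}=\sum_{i\le n}|TX_i-X_i|^p+M\mathcal E(T)+Z(T), \tag{2}$$

where $Z(T)=\sum_{i>n}\big(f_T(X_i,X_{\pi(i)})-\mathcal E(T)\big)$.

The positive constants $c,C$ depend only on $\mu$ and $p$, unless stated otherwise. The sign $\asymp$ means equality up to such constants.

## 2. Strict Super Robustness on Euclidean Transform

In this section $0<p\le1$ and the shape is arbitrary.

### 2.1 The mean of the wrong observations

Fix a smooth radial function $0\le\phi\le1$ that equals 1 for $|z|\le1/2$ and 0 for $|z|\ge1$. For $x\in\mathbb R^d$, let $\Phi(x)$ be the function
$$(z,h)\mapsto\phi((z-x)/h)-\phi(z/h)$$
in the Hilbert space $L^2(c\,h^{p-d-1}dz\,dh)$, where $h>0$.

The integral in $z$ of $(\Phi(x)-\Phi(y))^2$ has the form $h^dk(|x-y|/h)$ with $k(u)\le C\min(1,u^2)$. Hence, for the right $c$,
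$$\|\Phi(x)-\Phi(y)\|^2=|x-y|^p.$$
For independent bounded random points $U,V$ with independent copies $U',V'$, expanding the square gives

$$E|U-V|^p=\|E\Phi(U)-E\Phi(V)\|^2+\tfrac12E|U-U'|^p+\tfrac12E|V-V'|^p. \tag{3}$$

The last two terms do not change when $U$ is moved by a Euclidean transform. Let $X$ have law $\mu$, and define
$$m_T=E\Phi(TX),\qquad u_h(z)=\int\phi\Big(\frac{z-x}h\Big)d\mu(x),\qquad \Delta_h(T)=\|u_h\circ T^{-1}-u_h\|_{L^2(dz)}.$$
Then (3) gives

$$\mathcal E(T)=\|m_T-m_{\rm id}\|^2=c\int_0^\infty\Delta_h(T)^2h^{p-d-1}dh\ \ge0. \tag{4}$$

As $h\to0$, $h^{-d}u_h$ converges weakly to a multiple of $\mu$. So $\mathcal E(T)=0$ if and only if $T\mu=\mu$. On average, the wrong observations never favor a wrong Euclidean transform.

### 2.2 The fluctuation

We use the following maximal inequality [10, Theorem 2.14.1]. Let $\mathcal F$ be a class of functions that depend continuously on a finite-dimensional parameter, with $|f|\le F$. Suppose that, for every finitely supported probability $Q$ and every $0<\epsilon<1$, the class is covered by $(C/\epsilon)^C$ balls of $L^2(Q)$ with radius $\epsilon\|F\|_{L^2(Q)}$. Then independent, identically distributed $V_1,\dots,V_m$ satisfy

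$$E\sup_{f\in\mathcal F}\Big|\sum_{j\le m}\big(f(V_j)-Ef(V_j)\big)\Big|^2\le C'm\,EF(V_1)^2. \tag{5}$$

Each wrong pair $(X_i,X_{\pi(i)})$ shares a variable with at most two others. The wrong pairs therefore split into three groups, each made of independent pairs. So (5) also holds for the sum over all wrong pairs, with $m=M$.

Write $\bar x=(x,1)$. For a $d\times(d+1)$ matrix $A$ of norm 1 and for $r>0$, let
$$g_{A,r}(x,y)=\Big|\frac{x-y}r+A\bar x\Big|^p-\Big|\frac{x-y}r\Big|^p,\qquad x\in S,\ y\in\mathbb R^d .$$
These functions are bounded by 2. They include $f_T/\delta(T)^p$ for every affine $T\neq\mathrm{id}$.

Let $\theta_r=r/(r+|x-y|)$. Let $\gamma=\min(p,1-p)$ if $p<1$, and $\gamma=1/2$ if $p=1$. We claim that

$$|g_{A,r}-g_{A',r'}|\le2\|A-A'\|^p+C|\theta_r-\theta_{r'}|^\gamma. \tag{6}$$

The first term follows from subadditivity of $t^p$. For the second, write $g_{A,r}=|ue+b|^p-u^p$ with $|e|=1$, $|b|\le2$ and $u=|x-y|/r$. For $u\le8$ this is $p$-Hölder in $u$. For $u\ge4$ and $t=1/u$ it equals $t^{1-p}\cdot(|e+tb|^p-1)/t$, and the last quotient is bounded and Lipschitz in $t$. On these two ranges, $u$ and $t$ respectively are Lipschitz functions of $\theta_r=1/(1+u)$. This proves (6).

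Since $\theta_r$ is monotone in $r$ and $2\gamma\le1$, Jensen's inequality gives
$$\big\||\theta_r-\theta_{r'}|^\gamma\big\|_{L^2(Q)}\le\Big|\int\theta_r\,dQ-\int\theta_{r'}\,dQ\Big|^\gamma .$$
These integrals lie in $[0,1]$, so the covering condition holds with $F=2$. Define
$$W=\sup_{T\ne\mathrm{id}}\frac{|Z(T)|}{\delta(T)^p},\qquad W_0=\sup_{\|A\|=1}\Big|\sum_{i\le n}\big(|A\bar X_i|^p-E|A\bar X|^p\big)\Big|,$$
where $T$ runs over affine maps. Applying (5) to the wrong pairs and to the good pairs gives

$$EW^2\le CM,\qquad EW_0^2\le Cn. \tag{7}$$

Because $S$ lies in no hyperplane, the number $2\kappa=\min_{\|A\|=1}E|A\bar X|^p$ is positive. By (2),

$$D_T-D_{T_b}\ge\delta(T)^p\,(2\kappa n-W_0-W)+M\mathcal E(T). \tag{8}$$

By (4), the estimation is exact when $W_0+W<2\kappa n$. The variable $W_0+W$ has mean at most $C\sqrt N$. It depends on at most $2N$ independent points, and changing one point changes it by at most 8. The bounded differences inequality therefore bounds the failure probability by $Ce^{-cn^2/N}$.

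### 2.3 Case of a shape with a symmetry

Assume few swaps. For a bounded function $f$, let $Z_f=\sum_{i>n}(f(X_i,X_{\pi(i)})-Ef)$ and
$$f^\circ(x,y)=f(x,y)-\int f(x,\cdot)\,d\mu-\int f(\cdot,y)\,d\mu+\iint f\,d\mu\,d\mu .$$
The variable $f^\circ(X_j,X_k)$ is orthogonal to every function of a single point, and to every function of a different unordered pair. Also, each summand of $Z_f$ is correlated with at most two others. With norms in $L^2(\mu\otimes\mu)$, this gives

$$\tfrac12M\|f^\circ\|^2\le\operatorname{Var}Z_f\le3M\|f\|^2. \tag{9}$$

The summands have a dependency graph of degree at most 2. By [11, Theorem 2.7], the distribution function of $Z_f/\sqrt{\operatorname{Var}Z_f}$ differs from the standard normal one by at most

$$\frac{CM\,E|f-Ef|^3}{(\operatorname{Var}Z_f)^{3/2}}\le\frac{C\|f\|_\infty\|f\|^2}{\sqrt M\,\|f^\circ\|^3}. \tag{10}$$

Now let $T$ be a symmetry. Then $\mathcal E(T)=0$, and
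$$\int f_T^\circ(x,x)\,d\mu(x)=E|TX-X|^p>0 .$$
The function $f_T^\circ$ is continuous, so $\|f_T^\circ\|>0$. By (9) and (10), $Z(T)$ is asymptotically normal with variance of order $M$. The first sum in (2) is at most $2n$, so $T$ beats $T_b$ whenever $Z(T)<-2n$. We have proved:

**Theorem 1.** *For every shape and every $0<p\le1$, the $L^p$ estimation of a Euclidean transform is exact with probability at least $1-Ce^{-cn^2/N}$. If the shape has a symmetry, there are few swaps, $M$ is large and $n\le c\sqrt M$, then it fails with probability at least $0.49$.*

## 3. Strict Super Robustness on Shapes without Symmetry

In this section $0<p<1$ and the shape has no symmetry. Two more terms are needed.

**Dimension** The shape has dimension $s>0$ if $\mu(B(x,h))\asymp h^s$ for $x\in S$ and $0<h\le1$. The upper bound then holds for every ball in $\mathbb R^d$.

**Firm** The shape is firm if there is $c_0\in(0,1]$ such that every Euclidean $T$ with $\delta(T)\le c_0$ satisfies
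$$\mu\{x:\operatorname{dist}(Tx,S)\ge c_0\delta(T)\}\ge c_0 .$$

Firmness says that the shape cannot slide along itself. It is a quantitative form of the absence of slippage [12]. Section 6.1 shows that it is automatic for plane contours without symmetry.

We assume that the shape has dimension $s$, and that it is firm if $s+p\le2$. For $0<r\le1$ put
$$\omega_q(r)=r^2\int_r^2h^{q-3}dh .$$
This is of order $r^q$ for $q<2$, of order $r^2\log(2/r)$ for $q=2$, and of order $r^2$ for $q>2$.

### 3.1 The growth of the mean

The triangle inequality and the invariance of Lebesgue measure give

$$\Delta_h(T^k)\le k\Delta_h(T),\qquad\text{so}\qquad \mathcal E(T^k)\le k^2\mathcal E(T). \tag{11}$$

Let $r=\delta(T)>0$. In homogeneous coordinates $T=\mathrm{id}+B$ with $\|B\|=r$. If $kr\le1/2$, then $\|T^k-\mathrm{id}-kB\|\le(kr)^2$, and therefore

$$kr/2\le\delta(T^k)\le3kr/2. \tag{12}$$

The function $\mathcal E$ is continuous and vanishes only at the identity. So $\mathcal E\ge c$ on the compact set $1/8\le\delta\le1$. For $r\le1/4$, the choice $k=\lfloor1/(2r)\rfloor$ puts $T^k$ in this set. By (11), $\mathcal E(T)\ge cr^2$ for all $r\le1$.

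For a firm shape we can do better. Let $U$ be Euclidean with $2h/c_0\le\delta(U)\le c_0$. The set
$$G=\{x\in S:\operatorname{dist}(Ux,S)\ge2h\}$$
has measure at least $c_0$. Put $v(z)=\int_G\phi((z-Ux)/h)\,d\mu(x)$. Then $v\le u_h\circ U^{-1}$, and $u_h=0$ wherever $v>0$. Thus
$$\Delta_h(U)^2\ge\int v\cdot(u_h\circ U^{-1})\,dz\ge ch^d\int_G\mu(B(x,h/2))\,d\mu(x)\ge ch^{d+s}.$$

For $r\le h\le c_0^2/10$, take $U=T^k$ with $k=\lceil4h/(c_0r)\rceil$. By (12) this $U$ is admissible, so (11) gives
$$\Delta_h(T)^2\ge c(r/h)^2h^{d+s}.$$
We insert this in (4) and combine it with $\mathcal E(T)\ge cr^2$, which is enough by itself when $s+p>2$. The result is the first half of

$$\mathcal E(T)\ge c\,\omega_{s+p}(\delta(T))\ \text{ if }\delta(T)\le1,\qquad \mathcal E(T)\ge c\,\delta(T)^p\ \text{ if }\delta(T)\ge1. \tag{13}$$

The second half follows from compactness and from $f_T\ge(\delta(T)-4)^p-2^p$ for $\delta(T)\ge4$.

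For the opposite bound, let $T$ be a translation of length $r\le1$. From $\|u\|_2^2\le\|u\|_1\|u\|_\infty$ we get
$$\|u_h\|_2^2+h^2\|\nabla u_h\|_2^2\le Ch^d\min(1,h^s).$$
Hence $\Delta_h(T)^2\le C\min(1,r/h)^2h^d\min(1,h^s)$, and (4) gives

$$\mathcal E(T)\le C\omega_{s+p}(r). \tag{14}$$

### 3.2 The fluctuation at one scale

For $r\le1$, let $F_r(x,y)=C\min(r^p,\,r|x-y|^{p-1})$. Suppose that the affine maps $T,T'$ have $\delta\le r$ and that their matrices differ by at most $\epsilon r$, where $\epsilon\le2$. Then

$$|f_T-f_{T'}|\le\epsilon^pF_r. \tag{15}$$

This follows from subadditivity when $|x-y|\le4r$, and from the mean value theorem otherwise. In particular $|f_T|\le F_r$, and the covering condition of (5) holds.

Summing over dyadic annuli around $y$ gives $\int F_r(x,y)^2d\mu(x)\le C\omega_{s+2p}(r)$ for every $y\in\mathbb R^d$. Therefore

$$E\sup_{\delta(T)\le r}Z(T)^2\le CM\omega_{s+2p}(r). \tag{16}$$

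At scale $r$, one good observation is worth about $r^p$. In this unit, the fluctuation and the mean are
$$\alpha(r)=\frac{\sqrt{M\omega_{s+2p}(r)}}{r^p},\qquad \beta(r)=\frac{M\omega_{s+p}(r)}{r^p}.$$
Table 2 lists their orders, with $\ell=\log(2/r)$. It also defines $r_M$ and $\Psi(M)$, which satisfy $\alpha(r_M)\asymp\beta(r_M)\asymp\Psi(M)$.

| Range | $\alpha(r)/\sqrt M$ | $\beta(r)/M$ | $r_M$ | $\Psi(M)$ |
|---|---|---|---|---|
| $s<2-2p$ | $r^{s/2}$ | $r^s$ | $M^{-1/s}$ | $1$ |
| $s=2-2p$ | $r^{s/2}\ell^{1/2}$ | $r^s$ | $(M^{-1}\log M)^{1/s}$ | $\log M$ |
| $2-2p<s<2-p$ | $r^{1-p}$ | $r^s$ | $M^{-\frac1{2(s+p-1)}}$ | $M^{\frac{s+2p-2}{2(s+p-1)}}$ |
| $s=2-p$ | $r^{1-p}$ | $r^{2-p}\ell$ | $M^{-1/2}/\log M$ | $M^{p/2}(\log M)^{p-1}$ |
| $s>2-p$ | $r^{1-p}$ | $r^{2-p}$ | $M^{-1/2}$ | $M^{p/2}$ |

**Table 2.** The critical scale $r_M$ and the threshold $\Psi(M)$

In every row, both $\alpha$ and $\beta/\alpha$ are of the order of $\sqrt M$ times a positive power of $r$ times a power of $\ell$. So there is $\tau>0$ such that, for $r'\le r\le1$,

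$$\frac{r'}r\le\frac{\alpha(r')}{\alpha(r)}\le C\Big(\frac{r'}r\Big)^\tau,\qquad \frac{\beta(r')}{\alpha(r')}\le C\Big(\frac{r'}r\Big)^\tau\frac{\beta(r)}{\alpha(r)}. \tag{17}$$

The leftmost inequality comes directly from the definition of $\omega_q$.

### 3.3 The upper bound of $\min(n)$

By (7), we have $W_0\le\kappa n$ outside an event of probability $C/n$. Assume that this holds.

By (8) and (13), a transform with $\delta(T)>1$ can tie or beat $T_b$ only if $W\ge cN$. This has probability at most $CM/N^2\le C/n$.

For $r=1,\frac12,\frac14,\dots$, the transforms with $r/2<\delta(T)\le r$ satisfy
$$D_T-D_{T_b}\ge cr^p(n+\beta(r))-|Z(T)|.$$
By (16) and Chebyshev's inequality,

$$P(\text{not exact})\le\frac Cn+C\sum_{r}\frac{\alpha(r)^2}{(n+\beta(r))^2}. \tag{18}$$

Split the sum at $r=Kr_M$, where $K\ge1$. By (17) it is at most
$$CK^2\Psi(M)^2/n^2+CK^{-2\tau}.$$
So (18) is as small as we wish if we first take $K$ large and then $n/\Psi(M)$ large.

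When $s<2-2p$, the sum is at most $C\sum_r Mr^s/(n+Mr^s)^2\le C/n$, whatever $M$ is. The reason is that about $Mr^s$ wrong pairs happen to have their ends within distance $r$. Against a motion of size $r$, these pairs act as good observations.

We may also discard the first sum in (2), which is nonnegative, and use only the scales $r>Kr_M$. This shows, even for $n=0$, that all minimizers have $\delta(T)\le Kr_M$ with probability at least $1-CK^{-2\tau}-C/M$.

### 3.4 Case of imperfect observations

Add an error $\xi_i$ to every output. Assume that the $\xi_i$ are independent and identically distributed, independent of the points, and satisfy $|\xi_i|\le\sigma\le1$. Consider only transforms with $\delta(T)\ge K'\sigma$, for a large constant $K'$.

Each good term in (2) is now at least $|TX_i-X_i|^p-2\sigma^p$. When $W_0\le\kappa n$, their sum is at least $\kappa n\delta(T)^p/2$.

Put $m'=E\Phi(X+\xi)$. By (3), the mean of a wrong term is
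$$\|m_T-m'\|^2-\|m_{\rm id}-m'\|^2\ge\mathcal E(T)-2\sqrt{\mathcal E(T)}\,\|m_{\rm id}-m'\|.$$
By (14) and convexity, $\|m_{\rm id}-m'\|^2\le C\omega_{s+p}(\sigma)$. By (13) this is at most $\mathcal E(T)/16$ for large $K'$. The mean is then at least $\mathcal E(T)/2$.

The bound on $W$ in (7) and the bound (16) did not use the law of $y$. So the right side of (18), with a new constant, bounds the probability that one of these transforms ties or beats $T_b$.

### 3.5 The lower bound of $\min(n)$

Let $s\ge2-2p$, so that $\Psi(M)\to\infty$, and assume few swaps. For small $r$, let $f_k=f_T$ for the translation $T$ by $re_k$, where $e_k$ is the $k$-th basis vector. For $|x-y|\ge2r$, Taylor's formula gives

$$f_k(x,y)=pr|x-y|^{p-2}(x-y)_k+O(r^2|x-y|^{p-2}). \tag{19}$$

Since $s>1-p$, the integral $\int|x-y|^{p-1}d\mu(y)$ is bounded in $x$. With $|f_k|\le F_r$, this gives $|f_k-f_k^\circ|\le Cr$. So for a large constant $K$,
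$$\max_k|f_k^\circ(x,y)|\ge cr|x-y|^{p-1}\qquad\text{when } Kr\le|x-y|\le1/K.$$

For a small constant $b>0$, every annulus $bh<|x-y|\le h$ with $x\in S$ and $h\le1$ has measure at least $ch^s$. Summing over $h=b^j/K$ gives $\sum_k\|f_k^\circ\|^2\ge c\,\omega_{s+2p}(r)$.

Hence one of these translations, which we call $T$, satisfies
$$\|f_T^\circ\|^2\asymp\|f_T\|^2\asymp\omega_{s+2p}(r),\qquad\|f_T\|_\infty\le r^p.$$
By (9) and (10), for every $\eta>0$,

$$P\big(|Z(T)|\le3\eta r^p\alpha(r)\big)\le C\eta+C/\alpha(r). \tag{20}$$

The linear terms of (19) cancel in $f_T+f_{T^{-1}}$, so this function is bounded by $C\min(r^p,\,r^2|x-y|^{p-2})$. Its squared norm is at most $Cr^{\min(s+2p,3)}$, which is $o(\omega_{s+2p}(r))$ as $r\to0$. By (9),

$$P\big(|Z(T)+Z(T^{-1})|>\eta r^p\alpha(r)\big)\to0\qquad(r\to0), \tag{21}$$

uniformly in $M$. Outside the events in (20) and (21), one of $Z(T)$ and $Z(T^{-1})$ is below $-2\eta r^p\alpha(r)$. Then (2) and (14) give
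$$\min(D_T,D_{T^{-1}})-D_{T_b}<r^p\big(n+C\beta(r)-2\eta\alpha(r)\big).$$

Fix a small $\eta$. By (17), we can choose a constant $\lambda\in(0,1)$ such that $r=\lambda r_M$ satisfies $C\beta(r)\le\eta\alpha(r)$. Also by (17), $\alpha(r)\ge c\lambda\Psi(M)\to\infty$. The right side is therefore at most 0 when $n\le c\eta\lambda\Psi(M)$. We have proved:

**Theorem 2.** *Let $0<p<1$. Let the shape have dimension $s$ and no symmetry, and let it be firm if $s+p\le2$. For each $\epsilon>0$ there are $c,C,M_0$, depending only on $\mu,p,\epsilon$, such that each of the following holds with probability at least $1-\epsilon$.*

1. *If $n\ge C\Psi(M)$, the estimation is exact. If errors of size $\sigma$ are added as in Section 3.4, every minimizer has $\delta(T)\le C\sigma$.*
2. *If $s\ge2-2p$, $M\ge M_0$, there are few swaps and $n\le c\Psi(M)$, then $T_b$ is not a minimizer, even among translations.*
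3. *If $M\ge M_0$, every minimizer has $\delta(T)\le Cr_M$. This holds for any $n\ge0$.*

*If $s<2-2p$, the probability that the estimation is not exact is at most $C/n$ for every $M$.*

## 4. The Linear Bound on Scaling Transform

Now let $0<p<1$ and minimize (1) over the scalings $T_\lambda x=\lambda x$ with $\lambda>0$, or over all similarity transforms. We may still take $T_b=\mathrm{id}$, since this only multiplies (1) by a constant. Assume that

$$\iint|x-y|^{p-1}d\mu\,d\mu<\infty. \tag{22}$$

This holds for every shape of dimension $s>1-p$.

Identity (4) no longer applies. The wrong observations now shrink the estimate, as mismatches do in linear regression [13]. By (15), $|f_{T_\lambda}|\le C|1-\lambda|\,|x-y|^{p-1}$ for $\lambda$ near 1. Let $X,Y$ be independent with law $\mu$. Dominated convergence and the exchange of $X$ and $Y$ give
$$\frac d{d\lambda}\mathcal E(T_\lambda)\Big|_{\lambda=1}=pE\big[|X-Y|^{p-2}\langle X-Y,X\rangle\big]=\frac p2E|X-Y|^p>0.$$

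So some $\lambda<1$ has $\mathcal E(T_\lambda)=-4c_1$ with $c_1>0$. With probability at least $1-C/M$ we have $Z(T_\lambda)\le c_1M$. If also $n\le c_1M$, then (2) gives
$$D_{T_\lambda}-D_{T_b}\le n-3c_1M\le-2c_1M.$$
On the other hand, every $T$ satisfies $D_T-D_{T_b}\ge-2M\delta(T)^p$. Thus $T_\lambda$ beats all transforms with $\delta(T)^p<c_1$.

Conversely, $\mathcal E(T)\ge-E|TX-X|^p$ for every affine $T$. For $n\ge M$, (2) then gives
$$D_T-D_{T_b}\ge\delta(T)^p\big(2\kappa(n-M)-W_0-W\big).$$
Together with (7), this proves:

**Theorem 3.** *Assume (22), and estimate a scaling or a similarity transform. If $n\le c_1M$, then with probability at least $1-C/M$ a fixed neighborhood of $T_b$ contains no minimizer. If $n\ge2M$, the estimation is exact with probability at least $1-C/M$.*

## 5. Super Robustness of Other Losses

We return to Euclidean transforms and replace $|\cdot|^p$ in (1) by $\rho(|\cdot|)$. The loss $\rho$ is continuous and nondecreasing, vanishes only at 0, and satisfies $\rho(r)=o(r^2)$ as $r\to\infty$. Shapes may now have any size.

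**Super robust on every shape** For every shape and every $\eta\in(0,1)$, all minimizers converge to $T_b$ in probability whenever $N\to\infty$ and $n/N\to\eta$.

**Negative type** $\sum_{i,j}c_ic_j\rho(|x_i-x_j|)\le0$ for all finite families $x_i\in\mathbb R^d$ and all real $c_i$ with $\sum c_i=0$.

For compactly supported signed measures, write $[\nu,\nu']=\iint\rho(|x-y|)\,d\nu(x)\,d\nu'(y)$.

Let $S\subset B(0,R_0)$. If $|a|\ge4R_0$, no residual of $T$ is smaller than that of the identity, and the good ones have a larger loss. So the minimizers lie in a fixed compact set. On that set, the law of large numbers and equicontinuity show that $(D_T-D_{T_b})/N$ converges uniformly in probability to

$$\Lambda(T)=\eta\,E\rho(|TX-X|)-\frac{1-\eta}2\,[\mu-T\mu,\ \mu-T\mu]. \tag{23}$$

### 5.1 Case of negative type

Approximating $\mu$ by finitely supported measures shows that the bracket in (23) is at most 0. So $\Lambda(T)>0=\Lambda(\mathrm{id})$ for $T\ne\mathrm{id}$. Since $\Lambda$ is continuous, the minimizers converge to the identity.

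### 5.2 Case of a loss not of negative type

Take $\nu=\sum c_i\delta_{x_i}$ with $\sum c_i=0$ and $[\nu,\nu]>0$. We turn this signed measure into a shape on which the estimator fails.

Let $H=\operatorname{diag}(-1,-1,1,\dots,1)$ and $H_tx=Hx+te_1$. Each $H_t$ is a Euclidean transform with $H_t^2=\mathrm{id}$. We first find $t$ with $[\nu,H_t\nu]<[\nu,\nu]$.

Let $w$ be a smooth probability density supported in $[1,2]$. Then

$$\int[\nu,H_{Lt}\nu]\,w(t)\,dt=\sum_{i,j}c_ic_jK_L(Hx_j-x_i),\qquad K_L(z)=\int\rho(|Lte_1+z|)\,w(t)\,dt. \tag{24}$$

Write $z/L=\zeta=(\zeta_1,\zeta')$ with $\zeta_1\in\mathbb R$, and suppose $|\zeta|\le1/4$. The substitution $u=|te_1+\zeta|$ gives
$$K_L(z)=\int_{1/2}^3\rho(Lu)\;w\Big(\sqrt{u^2-|\zeta'|^2}-\zeta_1\Big)\frac{u}{\sqrt{u^2-|\zeta'|^2}}\,du .$$
The factor multiplying $\rho(Lu)$ is smooth in $\zeta$. So the second derivatives of $K_L$ are $O(\rho(3L)/L^2)$, which tends to 0.

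Thus $K_L$ is an affine function plus $o(1)$ on bounded sets. Affine functions contribute nothing to the sum in (24), because $\sum c_i=0$. Hence (24) tends to 0 as $L\to\infty$, and some $T=H_t$ has $[\nu,T\nu]<[\nu,\nu]$.

Put $\chi=\nu-T\nu$. Then
$$[\chi,\chi]=2[\nu,\nu]-2[\nu,T\nu]>0,\qquad T\chi=-\chi.$$
So $T$ carries the positive part of $\chi$ to its negative part. Let $\mu$ be the positive part, normalized to mass 1. Then $\mu-T\mu$ is a positive multiple of $\chi$, and the bracket in (23) is positive.

The bracket stays positive when each atom of $\mu$ is spread over a small ball, and this makes $\mu$ a shape. For small $\eta$ we then have $\Lambda(T)<0$. With probability tending to 1, the minimizers avoid a neighborhood of the identity. We have proved:

**Theorem 4.** *Let $d\ge2$. A loss $\rho$ as above is super robust on every shape if and only if it is of negative type on $\mathbb R^d$.*

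### 5.3 Common losses

Gaussian kernels are positive definite, so every mixture of the functions $1-e^{-tr^2}$ is of negative type. This covers $r^p$ for $0<p<2$, the Welsch loss $1-e^{-r^2}$, the Geman–McClure loss $r^2/(1+r^2)$ and the Cauchy loss $\log(1+r^2)$.

A subquadratic loss that equals $cr^2$ near 0 is never of negative type. Otherwise, by [5], there would be a map $\Phi$ into a Hilbert space with $\|\Phi(x)-\Phi(y)\|^2=\rho(|x-y|)$. On a line, $\Phi$ would locally be a multiple of an isometry. It would then be locally affine, hence affine, forcing $\rho(r)=cr^2$ for all $r$. This excludes the Huber loss and the truncated least squares loss used in [14].

The truncated $L^p$ loss $\min(r^p,1)$, a smoothed form of which is used in [15], is excluded for $d\ge3$ and all $p>0$. Negative type would make the Fourier transform of $(1-|x|^p)_+$ on $\mathbb R^3$ nonnegative away from 0. At frequency $k$, two integrations by parts and the Riemann–Lebesgue lemma give
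$$\frac{4\pi}k\int_0^1(r-r^{1+p})\sin kr\,dr=\frac{4\pi}{k^3}\big(-p\sin k+o(1)\big),$$
which changes sign.

## 6. Examples

### 6.1 2D Contour Match

Let $\mu$ be normalized arc length on a simple closed plane curve made of finitely many regular $C^1$ arcs. This is what we call a plane contour. It has dimension 1. We show that it is firm unless it is a circle.

If it is not firm, there are transforms $T_j$ with $0<\delta(T_j)\to0$ such that $\operatorname{dist}(T_jx,S)/\delta(T_j)\to0$ in measure. Along a subsequence this holds almost everywhere, and $(T_j-\mathrm{id})/\delta(T_j)$ converges to a nonzero infinitesimal motion $v$. Then $v(x)$ is tangent to the curve at almost every $x$.

If $v$ is a translation field, the curve lies in a line, which is impossible. Otherwise $v$ rotates about some point $x_0$, and $|x-x_0|^2$ is constant along the curve. So the curve is a circle.

For example, take the boundary of a scalene triangle and $p<1/2$. By Theorem 2, a fixed number of good observations gives exact estimation with probability $0.99$ against any number of wrong ones. With no good observation at all, the error is still $O(1/M)$ in probability. For the boundary of an equilateral triangle, Theorem 1 shows that order $\sqrt M$ good observations are needed.

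### 6.2 2D Point Set Match

Let $\mu$ be uniform on the vertices of an equilateral triangle with side 1, and let $\rho(r)=\min(r^2,1)$. Let $T$ be the rotation by $60^\circ$ about the center.

A wrong observation costs $2/3$ on average at the identity and $5/9$ at $T$. A good observation costs $1/3$ at $T$. Hence $\Lambda(T)=(4\eta-1)/9$, and truncated least squares fails whenever the limiting share of good observations is below 25%. By Theorem 1, $L^p$ estimation on the same data is exact with probability tending to 1 for every positive share.

## 7. Conclusions

Under wrong correspondences, the proportion between $n$ and $M$ in [1] improves to $\sqrt M$ for Euclidean transforms of any shape. On the shapes of Section 3 it improves further to $\Psi(M)$, which can be a constant. These orders are sharp. For scaling transforms of contours, surfaces and solids, only the constant of proportionality can be improved. Negative type is exactly the property that makes a subquadratic loss super robust on every shape.

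The results concern global minimizers, and they assume that both ends of a wrong correspondence come from the same shape. They do not address partial overlap or the convergence of local search.
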